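# Relaxed Alternating Best Responses in Weakly Coupled Monotone Games and Young's Consistent Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone games with convex private costs and bilinear interactions. The players take proximal best responses in a fixed order, and the outcome is averaged with the previous iterate. Join two players by an edge when their interaction is not zero-sum. If this graph is consistently ordered in the sense of Young and an equilibrium exists, the iterates converge for every constant relaxation factor in $(0,1/2]$, under a lower bound on the proximal terms that involves only the skew part of the coupling. Under this bound, $1/2$ cannot be increased. If the graph is not consistently ordered, some quadratic monotone game on it defeats every common proximal parameter and every sequence of relaxation factors. The convergence result extends to linear constraints shared by pairs of players, with arbitrary penalties. For the games above, this justifies a constant-step version of the method of Xu and Han, whose convergence theorem for general weakly coupled variational inequalities we show to be false.

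**Key words:** *alternating direction method, monotone game, weak coupling, relaxation, consistent ordering*

**Mathematics Subject Classification:** *65K15, 91A10, 47H05, 65F10*

## 1 Introduction

Let $f_i:R^{n_i}\to R\cup\{+\infty\}$, $i=1,\dots,n$, be proper closed convex functions, which may include indicators of strategy sets. Let $G=(G_{ij})$ be a block matrix with $G_{ii}=0$. We consider the game in which player $i$ chooses $z^i$ to minimize

$$\theta_i(z)=f_i(z^i)+\sum_{j\ne i}\langle z^i,G_{ij}z^j\rangle. \tag{1.1}$$

With $f(z)=\sum_i f_i(z^i)$, its Nash equilibria are the solutions of

$$0\in F(z):=\partial f(z)+Gz. \tag{1.2}$$

The game is *monotone* if $F$ is monotone. The pair $\{i,j\}$ is *zero-sum* if $G_{ij}+G_{ji}^T=0$; this includes pairs that do not interact.

Xu and Han [18] proposed a proximal alternating direction method (PADM) for two-block weakly coupled variational inequalities. Their motivation and both of their test problems are games of this type with shared linear constraints. The correction step of their method is unusually simple: after a Gauss–Seidel sweep, it moves along the line through the old and new points and makes no further use of the coupling. Section 5 shows that this does not converge for all monotone variational inequalities. We therefore ask: *for which patterns of interaction, and which orders of play, does averaging alone make the sweep converge in every monotone game?*

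Convergence is known under additional structure. Alternating minimization and the alternating direction method of multipliers (ADMM) cover two-player potential games [2, 6]. The golden ratio primal-dual algorithm [5] can be read as a sweep for a two-player zero-sum game in which one variable is averaged. The ADMM-type methods of [4] use cocoercivity or partial strong monotonicity. Without averaging, the last iterates of alternating updates can fail to converge even in matrix games [11].

Under monotonicity alone, the available methods use the coupling again, through extrapolation [16], reflected symmetric sweeps [17] or a forward correction [8]. They allow nonlinear couplings, which we do not. Latafat, Tatarenko and Bemporad [8] also observe that averaging cannot rescue *simultaneous* best responses in a bilinear zero-sum game.

For sequential play, the answer is a classical notion from the theory of successive overrelaxation [19]. A graph $\Gamma$ on $\{1,\dots,n\}$ is *consistently ordered* if there are integers $\ell_1,\dots,\ell_n$ with

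$$\ell_j=\ell_i+1\quad\text{for every edge }\{i,j\}\text{ with }i<j. \tag{1.3}$$

Equivalently, every cycle has as many ascending as descending edges. We call (1.1) a game *on* $\Gamma$ if every pair that is not an edge of $\Gamma$ is zero-sum. We prove the following.

* If $\Gamma$ is consistently ordered, the relaxed sweep converges in every monotone game on $\Gamma$ that has an equilibrium. The relaxation factor is any constant in $(0,1/2]$, and the proximal terms need only dominate the skew part of $G$ (Theorem 4.1). Linear constraints shared by pairs of players can be added, provided a multiplier exists (Theorem 4.2).
* Otherwise, there is one monotone game on $\Gamma$ for which no common proximal parameter and no sequence of relaxation factors gives convergence (Theorem 5.1).

Young's theory and its extensions to relaxed iterations [7, 10] concern eigenvalues of linear systems whose *whole* matrix is consistently ordered. Here the problem is nonlinear, nonsmooth and constrained, and only the symmetric part of the coupling is restricted. To our knowledge, the convergence theorem is new already for two players when the game is neither potential nor zero-sum.

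The proof combines three known ideas: staggering the blocks in time [1], testing a multistep recursion with a multiplier [12], and summed subgradient inequalities of Zames–Falb type [20, 9]. The new step is Lemma 3.2, which writes the effect of the delays in the sweep as a nonnegative combination of such inequalities for staggered trajectories.

Section 2 states the method, Section 3 proves the basic estimate, and Section 4 proves convergence. Section 5 contains the converse and two examples, and Section 6 concludes. We write $\|z\|_P^2=\langle z,Pz\rangle$. Superscripts denote players and subscripts denote iterations.

## 2 The Method

Put

$$S=\tfrac12(G+G^T),\qquad K=\tfrac12(G-G^T).$$

Let $N$, $V$ and $U=N+V$ be the strictly upper block triangular parts of $S$, $K$ and $G$. Thus $S=N+N^T$ and $K=V-V^T$. For symmetric positive definite proximal matrices $Q_1,\dots,Q_n$, let

$$Q=\operatorname{diag}(Q_1,\dots,Q_n),\qquad P=Q-\tfrac12(V+V^T). \tag{2.1}$$

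**Assumption:**

(1) $F$ is monotone.

(2) The set $Z^*$ of equilibria is nonempty.

(3) The game is on a consistently ordered graph.

(4) $P$ is positive definite and $0<\alpha\le 1/2$.

**Relaxed alternating method:**

**Step 1.** Choose $z_0$ and set $k=0$.

**Step 2.** For $i=1,\dots,n$ in turn, compute

$$w_k^i=\arg\min_u\Big\{\theta_i(w_k^1,\dots,w_k^{i-1},u,z_k^{i+1},\dots,z_k^n)+\tfrac12\|u-z_k^i\|_{Q_i}^2\Big\}.$$

**Step 3.** Set $z_{k+1}=(1-\alpha)z_k+\alpha w_k$, increase $k$ by one, and return to Step 2.

**Remark 1:** The matrix $P$ depends neither on $f$ nor on $S$. For $Q=qI$, it is positive definite whenever $q>\|V\|$. For two players, it is positive definite exactly when $q>\frac14\|G_{12}-G_{21}^T\|$. In unconstrained bilinear zero-sum games, $\|\cdot\|_P^2$ is the energy conserved by the unrelaxed sweep [3].

**Remark 2:** Assumption (3) always holds for two players. It also holds for any number of players if all pairs are zero-sum. In general, the zero-sum interactions may form an arbitrary graph.

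**Remark 3:** Since $K$ is skew, Assumption (1) says that $\partial f+S$ is monotone. This operator is the limiting subdifferential of

$$\Theta(z)=f(z)+\tfrac12\langle z,Sz\rangle.$$

A proper lower semicontinuous function with monotone limiting subdifferential is convex [15, Theorem 12.17]. Hence $\Theta$ is convex.

## 3 Stability Properties

Throughout, we write

$$\beta=1-\alpha,\qquad \gamma=1-2\alpha,\qquad d_k=w_k-z_k.$$

Assumption (4) gives $0\le\gamma<1$. For any vectors $x,y$ and any symmetric bilinear form,

$$\langle x-y,\;x-\gamma y\rangle=\alpha(\|x\|^2-\|y\|^2)+\beta\|x-y\|^2. \tag{3.1}$$

Fix $v$ and $\rho\in F(v)$. Translate $v$ to the origin and replace $f$ by

$$f(v+\cdot)-f(v)-\langle\rho-Gv,\cdot\rangle.$$

We call the result the problem *centered at* $(v,\rho)$. In it, $f_i(0)=0=\min f_i$ for each $i$. The function $\Theta$ remains convex and has $0$ as a subgradient at $0$, so $\Theta\ge\Theta(0)=0$. The optimality conditions of Step 2 become

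$$\xi_k+(G-U)w_k+Uz_k+Qd_k+\rho=0,\qquad \xi_k\in\partial f(w_k). \tag{3.2}$$

With the convention $w_{-1}=\xi_{-1}=0$, define

$$\sigma_k=\big\langle \xi_k-\beta\xi_{k-1}+N^T(w_k-\beta w_{k-1})+\alpha Nw_{k-1},\;w_k-\gamma w_{k-1}\big\rangle. \tag{3.3}$$

**Lemma 3.1.** *In the centered problem,*

$$\sigma_0=\langle(Q-U)z_0,w_0\rangle-\|w_0\|_P^2-\langle\rho,w_0\rangle, \tag{3.4}$$

*and for $k\ge1$,*

$$\sigma_k+\alpha\big(\|w_k\|_P^2-\|w_{k-1}\|_P^2\big)+\beta\|w_k-w_{k-1}\|_P^2+\alpha\langle\rho,w_k-\gamma w_{k-1}\rangle=0. \tag{3.5}$$

*Proof.* Since $G-U=N^T-V^T$ and $U=N+V$, equation (3.2) can be written as

$$\xi_k+N^Tw_k+Nz_k+\tfrac12K(w_k+z_k)+P(w_k-z_k)+\rho=0. \tag{3.6}$$

Take $k=0$, multiply by $w_0$, and use $P-N-\frac12K=Q-U$. This gives (3.4).

For $k\ge1$, subtract from (3.6) $\beta$ times the same equation at $k-1$. As $z_k-\beta z_{k-1}=\alpha w_{k-1}$, we obtain

$$\xi_k-\beta\xi_{k-1}+N^T(w_k-\beta w_{k-1})+\alpha Nw_{k-1}+\tfrac12K(w_k-\gamma w_{k-1})+P(w_k-w_{k-1})+\alpha\rho=0.$$

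Multiply by $w_k-\gamma w_{k-1}$. The term with $K$ vanishes, and (3.1) gives (3.5). □

The terms $\sigma_k$ need not be nonnegative. The next lemma shows that their partial sums are. It is the only place where the order of play is restricted.

**Lemma 3.2.** *Suppose that Assumptions (1) and (3) hold, $0<\alpha\le1/2$, and $f_i(0)=0=\min f_i$ for all $i$. For any points $w_0,\dots,w_m$ and subgradients $\xi_k\in\partial f(w_k)$,*

$$\sum_{k=0}^m\sigma_k\ge0.$$

*Proof.* We first extend the sequences to all $k\in\mathbb Z$. Set $w_k=\xi_k=0$ for $k<0$, and $w_k=\gamma^{k-m}w_m$ for $k>m$. Then $\sigma_k=0$ outside $[0,m]$, however $\xi_k$ is chosen for $k>m$.

If $\gamma=0$, take $\xi_k=0$ for $k>m$. If $\gamma>0$, consider $\phi_i(t)=f_i(tw_m^i)$, which is convex, finite and nondecreasing on $[0,1]$. Let $\xi_k^i$ be a multiple of $w_m^i$ with $\langle\xi_k^i,w_m^i\rangle\in\partial\phi_i(\gamma^{k-m})$. These slopes lie in $[0,\langle\xi_m^i,w_m^i\rangle]$, so $\{\xi_k\}$ is bounded. In both cases, for every $k$ and $i$, the directional derivatives of $f_i$ satisfy

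$$\langle\xi_k^i,u-w_k^i\rangle\le f_i'(w_k^i;u-w_k^i)\qquad\text{for }u\in\{0,w_{k-1}^i,w_{k+1}^i\}. \tag{3.7}$$

Both $w_k$ and $f_i(w_k^i)$ decay geometrically as $k\to\infty$. Hence all the series below converge absolutely, and the quantities

$$a(j)=\sum_{k\in\mathbb Z}\langle\xi_k,w_{k+j}\rangle,\qquad c(j)=\sum_{k\in\mathbb Z}\langle w_k,Nw_{k-j}\rangle$$

are bounded in $j$. Expanding (3.3) and using $\beta-\alpha=\gamma$ gives

$$\sum_{k=0}^m\sigma_k=(1+\beta\gamma)a(0)-\gamma a(-1)-\beta a(1)+(1+\gamma^2)c(0)+(\alpha-\gamma)c(1)-\beta c(-1). \tag{3.8}$$

Next fix an integer $h\ge0$ and delay player $i$ by $h\ell_i$ iterations, with $\ell_i$ as in (1.3):

$$\hat w_k^i=w^i_{k-h\ell_i},\qquad \hat\xi_k^i=\xi^i_{k-h\ell_i},\qquad \eta_k=\hat\xi_k+S\hat w_k.$$

Summing (3.7) over the players and using the convexity of $\Theta$, we get

$$\langle\eta_k,u-\hat w_k\rangle\le\Theta'(\hat w_k;u-\hat w_k)\le\Theta(u)-\Theta(\hat w_k)\qquad\text{for }u\in\{0,\hat w_{k-1},\hat w_{k+1}\}.$$

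Let $R_h(j)=\sum_k\langle\eta_k,\hat w_{k+j}\rangle$, and sum the last inequality over $k$. For $u=0$ we use $\Theta\ge0$, and for $u=\hat w_{k\pm1}$ the right side telescopes. Therefore

$$R_h(0)\ge0,\qquad R_h(0)\ge R_h(\pm1). \tag{3.9}$$

Every nonzero block $N_{ii'}$ has $\ell_{i'}=\ell_i+1$, so all these blocks acquire the same relative delay $h$. The terms $\langle\xi^i,w^i\rangle$ acquire none. Since $S=N+N^T$, it follows that

$$R_h(j)=a(j)+c(h-j)+c(h+j). \tag{3.10}$$

We claim that, with the convention $0^0=1$,

$$\sum_{k=0}^m\sigma_k=\beta\big[R_0(0)-R_0(1)\big]+2\alpha\sum_{h\ge1}\gamma^{h-1}\Big\{2\alpha^2R_h(0)+\gamma\big[R_h(0)-R_h(-1)\big]\Big\}. \tag{3.11}$$

To check this, substitute (3.10) on the right. We have

$$2\alpha\sum_{h\ge1}\gamma^{h-1}=1,\qquad \beta+2\alpha^2+\gamma=1+\beta\gamma,$$

so the terms in $a$ agree with (3.8). Since $2(2\alpha^2+\gamma)=1+\gamma^2$, the terms in $c$ are

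$$\beta\big[2c(0)-c(1)-c(-1)\big]+2\alpha\sum_{h\ge1}\gamma^{h-1}\Big\{\big[c(h)-\gamma c(h-1)\big]-\gamma\big[c(h+1)-\gamma c(h)\big]\Big\}.$$

The last sum telescopes to $c(1)-\gamma c(0)$. As $2\beta-2\alpha\gamma=1+\gamma^2$ and $2\alpha-\beta=\alpha-\gamma$, these terms also agree with (3.8). This proves (3.11).

By (3.9) and $\gamma\ge0$, every term on the right of (3.11) is nonnegative. □

Define the averages

$$\bar w_m=\frac{w_0+\alpha\sum_{k=1}^m(w_k-\gamma w_{k-1})}{1+2\alpha^2m}.$$

Each is a convex combination of $w_0,\dots,w_m$.

**Theorem 3.3.** *Under Assumptions (1), (3) and (4), for every $v$, every $\rho\in F(v)$ and every $m\ge0$,*

$$\alpha\|w_m-v\|_P^2+\beta\sum_{k=1}^m\|w_k-w_{k-1}\|_P^2+(1+2\alpha^2m)\langle\rho,\bar w_m-v\rangle\le\frac{\|(Q-U)(z_0-v)\|_{P^{-1}}^2}{4\beta}. \tag{3.12}$$

*Proof.* Center the problem at $(v,\rho)$ and sum (3.5) over $k=1,\dots,m$. Lemma 3.2 gives $\sum_{k=1}^m\sigma_k\ge-\sigma_0$. By (3.4), the left side of (3.12) is then at most

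$$\langle(Q-U)z_0,w_0\rangle-\beta\|w_0\|_P^2.$$

Maximizing this expression over $w_0$ gives the result. □

The estimate does not involve the levels $\ell_i$, and it depends on the number of players only through the displayed matrices.

**Corollary 3.4.** *Under Assumptions (1)–(4), there is a constant $C$, depending only on $G$, $Q$ and $\alpha$, such that for all $z^*\in Z^*$ and $j\ge0$,*

$$\sup_{k\ge j}\|z_k-z^*\|^2+\sum_{k\ge j}\|d_k\|^2\le C\|z_j-z^*\|^2. \tag{3.13}$$

*Proof.* The iteration is stationary, so we may take $j=0$. By (3.12) with $(v,\rho)=(z^*,0)$, both $\sup_k\|w_k-z^*\|^2$ and $\sum_k\|w_k-w_{k-1}\|^2$ are at most a constant times $\|z_0-z^*\|^2$.

Each $z_k$ is a convex combination of $z_0,w_0,\dots,w_{k-1}$, which bounds the supremum. Also $d_k=\beta d_{k-1}+(w_k-w_{k-1})$, so

$$\|d_k\|^2\le\beta\|d_{k-1}\|^2+\alpha^{-1}\|w_k-w_{k-1}\|^2.$$

Summing this inequality bounds the series. □

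## 4 Convergence

**Theorem 4.1.** *Under Assumptions (1)–(4), for every starting point, $\{z_k\}$ and $\{w_k\}$ converge to the same equilibrium. Moreover:*

(a) $\min_{k\le m}\operatorname{dist}(0,F(w_k))=o(m^{-1/2})$.

(b) *For every $v$ and $\rho\in F(v)$,*

$$\langle\rho,\bar w_m-v\rangle\le\frac{\|(Q-U)(z_0-v)\|_{P^{-1}}^2}{4\beta(1+2\alpha^2m)}.$$

(c) *If every $f_i$ is piecewise linear-quadratic, the convergence is R-linear.*

*Proof.* In the original variables, the optimality conditions of Step 2 state that

$$-(Q-U)d_k\in F(w_k). \tag{4.1}$$

By (3.13), $\{z_k\}$ is bounded and $d_k\to0$. The graph of $F$ is closed, so every cluster point $z^\infty$ lies in $Z^*$. Apply (3.13) with $z^*=z^\infty$, letting $j$ run through a subsequence along which $z_j\to z^\infty$. This shows that the whole sequence converges.

Part (a) follows from (4.1) and $\sum\|d_k\|^2<\infty$. Part (b) follows from (3.12).

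In case (c), the graph of $F$ is a finite union of polyhedra. Robinson's theorem [14] then gives a constant $\kappa$ such that $\operatorname{dist}(w,Z^*)\le\kappa\|e\|$ whenever $e\in F(w)$ is small enough. By (4.1), $\operatorname{dist}(z_j,Z^*)=O(\|d_j\|)$. Put $t_j=\sum_{k\ge j}\|d_k\|^2$. Then (3.13) gives $t_j\le C'(t_j-t_{j+1})$ for some $C'>1$ and all large $j$. Hence $t_j$ decays geometrically, and so does $\|z_j-z^\infty\|\le\alpha\sum_{k\ge j}\|d_k\|$. □

We now add finitely many shared constraints

$$A_ez^{i(e)}+B_ez^{j(e)}=b_e,\qquad i(e)<j(e).$$

The pairs $\{i(e),j(e)\}$ are arbitrary and need not be edges of $\Gamma$. Stack the constraints as $(A+B)z=b$, where $A$ contains the blocks $A_e$ and $B$ the blocks $B_e$. A *KKT pair* is a solution of

$$(A+B)^T\lambda\in F(z),\qquad (A+B)z=b.$$

Its first component is a normalized equilibrium.

Choose symmetric positive definite penalties $H_e$, and let $H=\operatorname{diag}(H_e)$. In Step 2, each player adds the term

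$$-\langle\lambda_k^e,r^e\rangle+\tfrac12\|r^e\|_{H_e}^2$$

for each of its constraints, where $r^e$ is the residual at the same mixed point at which $\theta_i$ is evaluated. Step 3 is supplemented by

$$\tilde\lambda_k=\lambda_k-H\big((A+B)w_k-b\big),\qquad \lambda_{k+1}=(1-\alpha)\lambda_k+\alpha\tilde\lambda_k.$$

For $n=2$ and $Q_1=I$, this is the PADM of [18] with the constant step $\alpha$.

**Theorem 4.2.** *Suppose that Assumptions (1), (3) and (4) hold and that a KKT pair exists. For any penalties $H_e$ and any starting point, $(z_k,\lambda_k)$ converges to a KKT pair.*

*Proof.* By rescaling the constraints and multipliers, we may assume $H=I$. Take a KKT pair $(z^*,\lambda^*)$, center the problem at $(z^*,(A+B)^T\lambda^*)$, and subtract $\lambda^*$ from the multipliers. Put $r_k=(A+B)w_k$, so that

$$\tilde\lambda_k=\lambda_k-r_k,\qquad \lambda_{k+1}=\lambda_k-\alpha r_k.$$

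The optimality conditions are now (3.2), with $\rho$ replaced by $-(A+B)^T\tilde\lambda_k-A^TBd_k$. The proof of Lemma 3.1 gives, for $k\ge1$,

$$\sigma_k+\tau_k+\alpha\big(\|w_k\|_P^2-\|w_{k-1}\|_P^2\big)+\beta\|w_k-w_{k-1}\|_P^2=0, \tag{4.2}$$

where $p_k=r_k-\gamma r_{k-1}$ and

$$\tau_k=-\langle\tilde\lambda_k-\beta\tilde\lambda_{k-1},p_k\rangle-\langle B(w_k-w_{k-1}),A(w_k-\gamma w_{k-1})\rangle.$$

We bound the two terms of $\tau_k$, writing $\Delta x_k=x_k-x_{k-1}$ for any sequence. Let $\nu_k=2\lambda_k-r_k$. The multiplier updates give

$$\tilde\lambda_k-\beta\tilde\lambda_{k-1}=\alpha\lambda_k-r_k+\beta^2r_{k-1},\qquad \Delta\nu_k=-p_k,\qquad \nu_k+\nu_{k-1}=4\lambda_k-r_k-\gamma r_{k-1}.$$

Hence the first term equals

$$\tfrac\alpha4\Delta\|\nu_k\|^2+\big\langle r_k-\beta^2r_{k-1}-\tfrac\alpha4(r_k+\gamma r_{k-1}),\,p_k\big\rangle.$$

In the second term, substitute $A(w_k-\gamma w_{k-1})=p_k-B(w_k-\gamma w_{k-1})$. By (3.1) and $\beta\ge1/2$, it equals

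$$\alpha\Delta\|Bw_k\|^2+\beta\|B\Delta w_k\|^2-\langle B\Delta w_k,p_k\rangle\ \ge\ \alpha\Delta\|Bw_k\|^2-\tfrac12\|p_k\|^2.$$

Let $\delta=\frac12-\frac{3\alpha}4+\frac{\alpha^2}2$, which is positive. Adding the two terms gives

$$\tau_k\ge\tfrac\alpha4\Delta\|\nu_k\|^2+\alpha\Delta\|Bw_k\|^2+\delta\langle\Delta r_k,p_k\rangle+\tfrac{\alpha\beta}2\langle r_k,p_k\rangle.$$

By (3.1), $\langle\Delta r_k,p_k\rangle\ge\alpha\Delta\|r_k\|^2$. By the Cauchy–Schwarz inequality, $\langle r_k,p_k\rangle\ge2\alpha\|r_k\|^2+\frac\gamma2\Delta\|r_k\|^2$. Thus

$$\tau_k\ge\Delta\Psi_k+\alpha^2\beta\|r_k\|^2,\qquad \Psi_k=\tfrac\alpha4\|\nu_k\|^2+\alpha\|Bw_k\|^2+\big(\alpha\delta+\tfrac{\alpha\beta\gamma}4\big)\|r_k\|^2.$$

Summing (4.2) and applying Lemma 3.2, we obtain

$$\alpha\|w_m\|_P^2+\Psi_m+\sum_{k=1}^m\big(\beta\|\Delta w_k\|_P^2+\alpha^2\beta\|r_k\|^2\big)\le\sigma_0+\alpha\|w_0\|_P^2+\Psi_0.$$

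The sweep is a Lipschitz function of $(z_0,\lambda_0)$, because its subproblems are strongly convex, and it vanishes at the origin. The optimality conditions therefore bound $\xi_0$, as well as $w_0$, by a constant times $\|(z_0,\lambda_0)\|$. So the right side is at most $C\|(z_0,\lambda_0)\|^2$.

Since $\lambda_m=(\nu_m+r_m)/2$, the proof of Corollary 3.4 now gives, for every KKT pair and every $j$,

$$\sup_{k\ge j}\|(z_k-z^*,\lambda_k-\lambda^*)\|^2+\sum_{k\ge j}\big(\|d_k\|^2+\|r_k\|^2\big)\le C\|(z_j-z^*,\lambda_j-\lambda^*)\|^2.$$

In particular, the iterates are bounded, $d_k\to0$ and $r_k\to0$. Every cluster point is therefore a KKT pair. Applying the last estimate to a cluster point proves convergence. □

Thus, for monotone two-player games (1.1) with a KKT pair, the PADM of [18] converges with any penalty and any constant step in $(0,1/2]$, provided that

$$Q_2-\tfrac1{16}(G_{12}-G_{21}^T)^T(G_{12}-G_{21}^T)$$

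is positive definite.

## 5 Counterexamples

In this section the sweep is linear, $w_k=Wz_k$, and Step 3 may use any factors $\alpha_k\ge0$. Suppose that $W$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>1$, and let $y$ be a corresponding left eigenvector. Then

$$|y^Tz_{k+1}|\ge\big(1+\alpha_k(\operatorname{Re}\zeta-1)\big)|y^Tz_k|. \tag{5.1}$$

For every $z_0$ outside a proper subspace, the iterates therefore stay away from $0$, and $\|z_k\|\to\infty$ if $\sum\alpha_k=\infty$. This holds even if the factors are chosen adaptively.

**Theorem 5.1.** *Suppose that $\Gamma$ is not consistently ordered. There is a quadratic monotone game on $\Gamma$, with scalar strategies and unique equilibrium $0$, such that for every $Q=qI$, $q>0$, the sweep has an eigenvalue with real part greater than $1$. Consequently, for almost every starting point, no factors $\alpha_k\ge0$ make the iterates converge to the equilibrium.*

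*Proof.* Choose a cycle $i_0,i_1,\dots,i_m=i_0$, with $m\ge3$, that has unequal numbers of ascending and descending edges. Put $e_j=\operatorname{sign}(i_{j+1}-i_j)$, and orient the cycle so that

$$\kappa=\frac1m\sum_{j=0}^{m-1}e_j<0.$$

Players outside the cycle have cost $(z^i)^2$ and do not interact. Write $u_j=z^{i_j}$ for $0\le j<m$, and extend the notation by $u_{j+m}=-u_j$ and $e_{j+m}=e_j$. With $\varphi=\pi/m$ and $\varepsilon>0$, give player $i_j$ the cost

$$\cos\varphi\;u_j^2-u_j\big[(1-\varepsilon)u_{j+1}+(1+\varepsilon)u_{j-1}\big].$$

On the cycle, $F$ has the orthogonal eigenvectors $u_j=e^{\mathrm ij\psi}$, where $\psi$ runs through the odd multiples of $\varphi$. The eigenvalues are

$$2(\cos\varphi-\cos\psi)+2\mathrm i\varepsilon\sin\psi.$$

They are nonzero and have nonnegative real parts. Hence the game is monotone and $0$ is its only equilibrium.

We seek an eigenvalue $\zeta=e^{2s}$ of the sweep. A player sees the new values of earlier players and the old values of later ones, so the eigenvalue equations are

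$$q(\zeta-1)u_j+2\cos\varphi\;\zeta u_j=(1-\varepsilon)e^{(1-e_j)s}u_{j+1}+(1+\varepsilon)e^{(1+e_{j-1})s}u_{j-1}.$$

Let $u_0=1$ and $u_{j+1}=e^{(e_j-\kappa)s+\mathrm i\varphi}u_j$. Then $u_{j+m}=-u_j$, and all $m$ equations reduce to

$$q\sinh s+\cos\varphi\;e^s-\cosh(\mathrm i\varphi-\kappa s)+\varepsilon\sinh(\mathrm i\varphi-\kappa s)=0. \tag{5.2}$$

To treat all $q$ at once, put $p=1/(1+q)$ and $s=pt$. The first term becomes $(1-p)\sinh(pt)/p$, so the left side of (5.2) is an entire function $E(t,p,\varepsilon)$. At $t=\varepsilon=0$,

$$E=0,\qquad \partial_\varepsilon E=\mathrm i\sin\varphi,\qquad \partial_tE=c_p:=1-p+p\cos\varphi+\mathrm i\kappa p\sin\varphi.$$

For $0\le p\le1$ we have $\frac12\le|c_p|\le1$. The implicit function theorem and compactness give a root $t(p,\varepsilon)$, analytic near $[0,1]\times\{0\}$, with $t(p,0)=0$. Moreover, $E(t,0,\varepsilon)=t+\mathrm i\varepsilon\sin\varphi$, so $t(0,\varepsilon)$ is exactly linear in $\varepsilon$. It follows that, uniformly in $p\in[0,1]$,

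$$t(p,\varepsilon)=-\frac{\mathrm i\varepsilon\sin\varphi}{c_p}+O(p\varepsilon^2).$$

Therefore

$$\operatorname{Re}\zeta-1=2p\operatorname{Re}t+O(p^2\varepsilon^2)=p^2\Big(\frac{2\varepsilon|\kappa|\sin^2\varphi}{|c_p|^2}+O(\varepsilon^2)\Big).$$

One sufficiently small $\varepsilon>0$ makes this positive for all $p\in(0,1]$. The last assertion follows from (5.1). □

Rescaling the strategies gives the same conclusion for $Q=q\operatorname{diag}(q_1,\dots,q_n)$ with any prescribed weights $q_i>0$. The game then depends on the weights, but not on $q$.

Call an order of the players *safe* for $\Gamma$ if, in every monotone game on $\Gamma$ with an equilibrium, some $Q=qI$ and some $\alpha>0$ give convergence to an equilibrium from every starting point.

**Corollary 5.2.** *An order is safe for $\Gamma$ if and only if it is consistent. A safe order exists if and only if $\Gamma$ is bipartite. Every order is safe if and only if $\Gamma$ is a forest.*

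*Proof.* The first statement follows from Theorems 4.1 and 5.1. A consistently ordered graph has no odd cycle. Conversely, a bipartite graph is consistently ordered by listing one side first. A forest has no cycle to violate consistency, whereas numbering a cycle consecutively always violates it. □

**Example 1 (the bound $1/2$).** Identify $R^2$ with $\mathbb C$. Take two players with $Q=I$ and $f_i(z^i)=\frac\mu2|z^i|^2$, where $\mu>0$. Let both $G_{12}$ and $G_{21}$ be multiplication by $-\mu+\mathrm i\varepsilon$. Then $\Theta(z)=\frac\mu2|z^1-z^2|^2$ is convex, and $P$ is positive definite for $0<\varepsilon<2$.

The vector $(1,e^s)$ is an eigenvector of the sweep, with eigenvalue $\zeta=e^{2s}$, if

$$(1+\mu)e^s-e^{-s}=\mu-\mathrm i\varepsilon.$$

With $t=\varepsilon/(2+\mu)$, the root near $s=0$ gives

$$\zeta=1-2\mathrm it-\frac{4+\mu}{2+\mu}\,t^2+O(t^3),\qquad |1-\alpha+\alpha\zeta|^2=1+2\alpha t^2\Big(2\alpha-\frac{4+\mu}{2+\mu}\Big)+O(t^3).$$

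Given $\alpha>1/2$, choose $\mu$ large and then $\varepsilon$ small. The method diverges, although all the other assumptions hold and $P$ is arbitrarily close to $I$.

**Example 2 (general variational inequalities).** Theorem 4.1 of [18] asserts convergence of the PADM for every solvable monotone problem with operator $(h(x)+Gy,\ g(x,y))$. Take $x,y\in R^2$, with no set constraints and the trivial linear constraint $0=0$. Let $J$ be rotation by a right angle, and set

$$h(x)=Jx,\qquad G=I,\qquad g(x,y)=-x+\tfrac34Jy.$$

The operator is the skew matrix $M$ below, so it is monotone:

$$M=\begin{pmatrix}J&I\\-I&\frac34J\end{pmatrix},\qquad M^{-1}=\begin{pmatrix}3J&-4I\\4I&4J\end{pmatrix},\qquad U=\begin{pmatrix}0&I\\0&0\end{pmatrix}.$$

For any proximal matrices, the sweep satisfies $Mw+(Q-U)(w-z)=0$. Hence

$$(W-I)^{-1}=-I-M^{-1}Q+M^{-1}U.$$

As $M^{-1}$ is skew and $Q$ is symmetric, the trace of this matrix is $-4+0+8>0$. Some eigenvalue of $W$ therefore has real part greater than $1$. By (5.1), the PADM fails from almost every starting point, for every choice of proximal matrices and every nonnegative step rule, including that of [18].

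The error in [18] is in the proof of Lemma 3.2 there, which uses the false inequality

$$(x_k-x^*)^T(x^*-\tilde x_k)\ge-\tfrac14\|x_k-\tilde x_k\|^2.$$

The example also shows that the subdifferentials $\partial f_i$ in our Theorem 4.1 cannot be replaced by arbitrary monotone maps. It is already known that monotonicity does not suffice for unrelaxed best responses [13]; in Theorem 5.1 and Example 2, no relaxation helps either.

## 6 Conclusions

For monotone games with bilinear interactions, the orders of play for which averaging guarantees convergence are exactly the consistent orderings of the graph of non-zero-sum pairs. The zero-sum interactions do not affect this criterion. For $\alpha\le1/2$, the required size of the proximal terms depends only on the skew part of the coupling. Constraints shared by two players restrict neither the order nor the proximal terms.

Our convergence results require a constant relaxation factor, so they do not cover the adaptive step of [18]. They also leave open nonlinear couplings and constraints shared by three or more players. We do not claim that positive definiteness of $P$ is necessary.
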